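# How Fast Does the One-dimensional Kohonen Algorithm Release Stuck Units?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the one-dimensional Kohonen algorithm dissolves a pack of units that share the same weight. The stimuli have a positive $C^2$ density on $[0,1]$, the neighborhood function is non-increasing with finite range, and the cumulated learning rate $T_t=\varepsilon_1+\dots+\varepsilon_t$ tends to infinity. Almost surely, a half-infinite pack releases a number of units of order $T_t^{1/3}$, up to an additive $O(\log\log t)$ which cannot be removed in general. If $\varepsilon_t\to0$, we identify the constant and show that the weights approach a self-similar profile. For uniform stimuli, this profile comes from Barenblatt's solution of the porous medium equation. If moreover $\liminf t\varepsilon_t>0$, the last of $n$ stuck units starts to move when $T_t\sim Cn^3$. With two neighbors, uniform stimuli and a pack at $1/2$, we find $C=1/135$.

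## 1 Introduction.

Benaïm, Fort and Pagès [2],[3] proved that the ordered one-dimensional Kohonen algorithm converges *a.s.* to a unique equilibrium under a log-concavity assumption. One step of their proof deals with states in which several components are stuck together. They show that the mean O.D.E. leaves such states at once, which allows them to use Hirsch's theorem on strongly monotone flows. This is a statement about a fixed number of units. We ask how long it actually takes to dissolve a large pack.

For neighborhoods of finite range, we find that the pack is eroded from both ends by two sharp fronts, and that its interior does not move at all until they arrive. The fronts obey a cube-root law. Neither log-concavity nor square summability of the learning rate is needed, and the order of growth is obtained even for a constant rate of any size in $]0,1[$.

We first fix the setting. The following assumptions hold throughout.

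- The neighborhood function $\sigma:\mathbb Z\to[0,1]$ is even and non-increasing on $\mathbb N$, with $\sigma(0)=1$ and finite range $K:=\max\{k:\sigma(k)>0\}$.
- The stimuli $\omega^t$, $t\ge1$, are i.i.d. with a positive $C^2$ density $f$ on $[0,1]$.
- The learning rates $\varepsilon_t\in\,]0,1[$ are deterministic, and $T_t:=\sum_{s\le t}\varepsilon_s\to\infty$.

A *string* is a non-decreasing sequence $x:\mathbb Z\to[-\infty,+\infty]$ with at least one finite component. Its *units* are the indices of its finite components. Put $\tilde x_k:=(x_{k-1}+x_k)/2$ and $\sigma(\pm\infty):=0$. A stimulus $\omega$ and a rate $\varepsilon$ act in two phases.

(i) Competition: the winner is $k(\omega,x):=\sup\{k:\tilde x_k<\omega\}\in\mathbb Z\cup\{\pm\infty\}$.

(ii) Cooperation: every unit $i$ moves to
$$(\Gamma x)_i:=x_i+\varepsilon\,\sigma\big(i-k(\omega,x)\big)(\omega-x_i),$$
and the infinite components are unchanged.

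The algorithm applies $\Gamma$ with $(\omega^t,\varepsilon_t)$, $t=1,2,\dots$ When the units are $1,\dots,n$, this is the usual algorithm. Ties are resolved by the cells $]\tilde x_k,\tilde x_{k+1}]$, which also define the O.D.E. $\dot x=-h(x)$ of [2] on the closure of $F_n^+:=\{0<x_1<\dots<x_n<1\}$.

Fix $a\in\,]0,1[$. We run three strings with the same stimuli, starting all their units at $a$:

- $X^t$, with units $1,\dots,n$;
- $X^{-,t}$, with units $i\ge1$;
- $X^{+,t}$, with units $i\le0$.

Only the stimuli below $a$ move $X^-$, and only those above $a$ move $X^+$. The numbers of released units are
$$L_t:=\#\{i\ge1:X_i^{-,t}<a\},\qquad R_t:=\#\{i\le0:X_i^{+,t}>a\}.$$
Both are non-decreasing, with jumps of size at most $K+1$. The *reflection* $x_i\mapsto1-x_{1-i}$, $\omega\mapsto1-\omega$ *a.s.* exchanges the two half-strings, with $(f,a)$ replaced by $(f(1-\cdot),1-a)$.

## 2 Previous results

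• *A fixed number of units.*

Self-organization with a constant rate is proved in [5],[6]. Convergence after self-organization is studied in [6],[10],[15],[2],[3]; see [7] for a survey. The closest result to ours is Proposition 1(iv) of [2], whose proof separates packed components. It gives no estimate in terms of the size of the pack, and we know of no later one.

• *Many units.*

Formal expansions of the equilibrium equation [14],[13],[9] lead to a density of weights proportional to $f^\alpha$. The same expansion, with the same $\alpha$, appears in §4.4. We use it here for a time-dependent regime with a free boundary.

• *Degenerate diffusion.*

Finite speed of propagation and the Barenblatt solution are classical for the porous medium equation [16]. This equation is derived from constrained exclusion processes in [11], and in [4] for initial densities that may vanish. The relation between the microscopic and macroscopic boundaries is raised in [4] as a question for future work. Hurtado and Krapivsky [12] study such a microscopic front in energy exchange models, by scaling arguments and simulation. For the Kohonen dynamics, we locate the exact boundary of the pack.

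• *Methods.*

Comparing a monotone scheme with barriers is a standard idea [1]. So is the link between order preservation, conservation and contraction [8]. The iteration in §4.5 is of De Giorgi type.

## 3 The cube-root law

The argument has three steps:

– we show that the algorithm itself preserves order, and that its mean field has a conservation property;

– from these two facts we derive a comparison principle that holds with exponentially high probability;

– we apply it to self-similar barriers, and then on smaller and smaller scales near the pack.

Extend $f$ to a positive $C^2$ function on $\mathbb R$ with $f,1/f,f',f''$ bounded. Put $\beta_r:=\sigma(r)-\sigma(r+1)$, so that $\sigma(k)=\sum_{r=0}^K\beta_r\mathbf 1_{\{|k|\le r\}}$. For a real-valued string $x$, set
$$\rho^+_{i,r}(x):=\tilde x_{i+r+1}-x_i,\qquad \rho^-_{i,r}(x):=x_i-\tilde x_{i-r},$$
$$b_i(x):=\sum_{r=0}^K\beta_r\int_{-\rho^-_{i,r}(x)}^{\rho^+_{i,r}(x)}v\,f(x_i+v)\,dv .$$
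Away from the ends of a finite string, $b_i$ is the mean field $-h_i$. Finally, let
$$D:=\frac14\sum_{k\in\mathbb Z}\sigma(k)(6k^2+1),\qquad \alpha:=\frac1{12D}\sum_{k\in\mathbb Z}\sigma(k)(12k^2+1).$$

**Proposition 1** *(i) If $x\le x'$ are strings, then $\Gamma x\le\Gamma x'$ for every $(\omega,\varepsilon)$. Moreover $\Gamma x$ is a string, and units with distinct weights keep distinct weights.*

*(ii) Fix $r$ and a real-valued string $z$. Let $Q_{ij}$ be the rates of the walk that jumps from $i$ to each of $i\pm r$ and $i\pm(r+1)$ at rate $\rho^\pm_{i,r}(z)/2$. Then $\sum_jQ_{ij}=\sum_jQ_{ji}$ for every $i$.*

*(iii) There are a unique $c_->0$ and a unique $C^2$ function $p_-:[0,c_-]\to[0,1]$ that solve*
$$D\big(f(p)\,p''+\alpha f'(p)\,p'^2\big)=-\xi/3\tag{1}$$
*with $p_-(0)=0$, $p_-(c_-)=a$ and $p_-'(c_-)=0$. Likewise there is a unique solution $p_+$ of (1) on an interval $[-c_+,0]$ with $p_+(-c_+)=a$, $p_+'(-c_+)=0$ and $p_+(0)=1$. Both functions are increasing.*

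Item (i) is the pathwise counterpart of the cooperativity found in [2],[15]. Item (ii) says that, for uniform stimuli, the columns of $\nabla b$ sum to zero, as its rows do. We extend $p_\pm$ continuously to $\mathbb R$ by constants.

**Proposition 2** *Let $\Lambda\ge1$ and $\delta>0$. There are $\kappa>0$ and $N_0$, depending only on $f,\sigma,\Lambda,\delta$, with the following property. Let $Z$ be $X^-$ or $X^+$, and let $m$ be one of its units. Let $N\ge N_0$, $\gamma\in\,]0,1]$ and $\ell\in\mathbb R$. Let $y^t$, $0\le t\le t_1$, be deterministic strings with values in $[0,\infty[$ such that:*

*(H1) $T_{t_1}\le\Lambda N^3/\gamma$ and $\sum_{t\le t_1}\varepsilon_t^2\le\kappa N^3/\gamma$;*

*(H2) the gaps $y^t_{i+1}-y^t_i$ are at most $\Lambda\gamma/N$, at most $\Lambda N$ of them are non-zero for each $t$, and $|y_i^{t+1}-y_i^t|\le\Lambda\varepsilon_{t+1}\gamma^2/N^3$;*

*(H3) $y^{t+1}_i-y^t_i\ge\varepsilon_{t+1}b_i(y^{t+1})$ for every unit $i\le m-K-1$ of $Z$;*

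*(H4) $Z^0_i\le y^0_i$ for $i\le m$, and $y^t_{m-K}\ge\ell$ for all $t$.*

*Then*
$$\mathbb P\Big(\max_{t\le t_1}Z^t_m\le\ell\ \text{ and }\ Z^t_i>y^t_i+\delta\gamma\ \text{ for some }i\le m,\ t\le t_1\Big)\le e^{-\kappa N}.$$

We can now state the main result. By reflection, its statements on $L_t$ also hold for $R_t$, with $c_+$ in place of $c_-$.

**Theorem 3** *(i) There is a constant $C=C(f,\sigma,a)$ such that, whatever the learning rates, a.s. for all large $t$,*
$$C^{-1}T_t^{1/3}\le L_t\le C\big(T_t^{1/3}+\log\log t\big).$$

*(ii) Assume that $\sum_{s\le t}\varepsilon_s^2=o(T_t)$, which holds if $\varepsilon_t\to0$. Then a.s., with the supremum taken over the units,*
$$\sup_i\big|X^{\pm,t}_i-p_\pm\big(i/T_t^{1/3}\big)\big|\longrightarrow0,$$
*and*
$$(c_--o(1))\,T_t^{1/3}\le L_t\le(c_-+o(1))\,T_t^{1/3}+C\log\log t .$$

*(iii) The term $\log\log t$ cannot be removed. For $\varepsilon_t=1/((t+2)\log(t+2))$ we have $T_t\sim\log\log t$, but $\liminf L_t/\log\log t>0$ a.s.*

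For finite strings, let $\theta_n:=\min\{t:L_t+R_t\ge n\}$.

**Theorem 4** *(i) A.s., exactly $(n-L_t-R_t)_+$ units of $X$ have not moved by time $t$. Thus $\theta_n$ is the time at which the last one starts to move.*

*(ii) Assume that $\log\log t=o(T_t^{1/3})$, which holds if $\liminf t\varepsilon_t>0$. Then a.s. $T_{\theta_n}/n^3$ lies between two positive constants for large $n$. If also $\sum_{s\le t}\varepsilon_s^2=o(T_t)$, then*
$$\frac{T_{\theta_n}}{n^3}\longrightarrow\frac1{(c_-+c_+)^3}\qquad a.s.$$

*(iii) For $n\ge2$, the entering time of $X$ in $F_n^+$ is at least $\theta_{n-1}$. It a.s. equals $\theta_{n-1}$ if $\sigma(0)>\sigma(1)>\dots>\sigma(K)$.*

*(iv) Start from any string in which $n$ units sit at $a$. Then at least $n-L_t-R_t$ of them are still at $a$ at time $t$. So an isolated pack is the fastest to dissolve.*

For uniform stimuli, (1) gives
$$p_-'(\xi)=\frac{c_-^2-\xi^2}{6D},\qquad c_-=(9Da)^{1/3},\qquad c_+=(9D(1-a))^{1/3}.$$
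The slope $p_-'$ is one half of Barenblatt's parabola for the equation $\partial_\tau g=\frac D2\,\partial_z^2(g^2)$. With two neighbors, $D=15/4$, so $a=1/2$ gives $T_{\theta_n}\sim n^3/135$ under the assumptions of Theorem 4(ii). For $\varepsilon_t=1/(t+1)$, the pack therefore survives for $\exp((1+o(1))\,n^3/135)$ iterations.

The next statement reconciles this long lifetime with the immediate separation in the O.D.E. Ahead of the fronts, that separation is doubly exponentially small.

**Corollary 5** *For every $\eta>0$ there is $T^*$ such that the following holds for all $n$, all $T\ge T^*$ and all integers $k\ge0$. The solution of $\dot x=-h(x)$ started at $(a,\dots,a)$ satisfies $|x_i(T)-a|\le T^{-3(4/3)^k}$ whenever*
$$(c_-+\eta)T^{1/3}+k(K+1)\le i\le n-(c_++\eta)T^{1/3}-k(K+1).$$

## 4 Proofs

Unless otherwise stated, $C$ denotes a constant that depends only on $f$ and $\sigma$ and may change from line to line. We write $\mathcal F_t$ for the $\sigma$-field generated by $\omega^1,\dots,\omega^t$.

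### 4.1 Proof of Proposition 1

(i) The winners $k$ for $x$ and $k'$ for $x'$ satisfy $k'\le k$. It is enough to consider an index $i$ at which $x_i$ and $x_i'$ are both finite. If $x_i\le\omega\le x_i'$, these inequalities are preserved. If $x_i'<\omega$, then $i\le k'\le k$, so $\sigma(i-k')\ge\sigma(i-k)$ and
$$\omega-(\Gamma x')_i=(1-\varepsilon\sigma(i-k'))(\omega-x_i')\le(1-\varepsilon\sigma(i-k))(\omega-x_i)=\omega-(\Gamma x)_i .$$
If $\omega<x_i$, then $k'\le k\le i$ and the computation is symmetric. Since $\varepsilon<1$, a strict inequality $x_i<x'_i$ stays strict in all three cases. Taking $x'_i=x_{i+1}$ gives the remaining assertions.

(ii) The total rate out of $j$ is $\tilde z_{j+r+1}-\tilde z_{j-r}$. The total rate into $j$ is
$$\tfrac12\big[(\tilde z_{j+1}-z_{j-r})+(\tilde z_j-z_{j-r-1})+(z_{j+r}-\tilde z_j)+(z_{j+r+1}-\tilde z_{j+1})\big],$$
which is the same number.

(iii) By reflection it suffices to treat $p_-$. Let $H(x):=\int_0^xf^\alpha$. Equation (1) reads $(H\circ p)''=-\xi f(p)^{\alpha-1}/(3D)$, so every solution has $p_-'>0$ on $[0,c_-[$.

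Put $Y(z):=H(p_-(c_-z))$ and $\nu:=c_-^3/(3D)$. The problem becomes
$$Y''=-\nu z\,G(Y),\qquad Y(1)=H(a),\quad Y'(1)=0,\quad Y(0)=0,$$
where $G:=f^{\alpha-1}\circ H^{-1}$ is Lipschitz and lies between two positive constants. For each $\nu\ge0$, solve the equation backward from $z=1$. Then
$$Y(0)=H(a)-\nu\int_0^1z^2G(Y(z))\,dz$$
is continuous in $\nu$, positive at $\nu=0$ and negative for large $\nu$. This proves existence.

The convergence proved in §4.4 holds for any solution, and so it implies uniqueness.

### 4.2 One iteration

Define
$$W(x,y):=\int_y^x\frac{v-y}{f(v)}\,dv,\qquad W_+(x,y):=W(x\vee y,y)\le W(x,y).$$
The function $W$ lies between two positive multiples of $(x-y)^2$. The function $W_+$ is non-decreasing in $x$. It is convex and $C^1$ in $y$, with $\partial_yW_+=-\int_y^{x\vee y}dv/f(v)$.

**Lemma 6** *There are $\delta_0,c_0,C>0$, depending only on $f$ and $\sigma$, such that the following holds for all $\gamma\in\,]0,1]$ and $\varepsilon\in\,]0,1[$. Let $x,y$ be real-valued strings, each constant near $-\infty$ and near $+\infty$. Assume that for all $i$,*
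$$0\le y_i\le x_i\le1\vee y_i,\qquad u_i:=x_i-y_i\le\delta_0\gamma,\qquad \bar\pi_i:=y_{i+K+1}-y_{i-K-1}\le\delta_0\gamma .$$
*Then, for a stimulus with density $f$ on $[0,1]$,*
$$\mathbb E\exp\Big(\gamma^{-2}\sum_i\big[W((\Gamma x)_i,y_i)-W(x_i,y_i)\big]\Big)$$
$$\le1+\frac{\varepsilon}{\gamma^2}\sum_i\Big[\frac{u_i\,b_i(y)}{f(y_i)}+C(u_i^2+\varepsilon)\bar\pi_i^3-c_0\big|\rho^+_{i,K}(x)-\rho^+_{i,K}(y)\big|^3\Big].$$

*Proof.* All the sums below have finitely many non-zero terms. Let $\lambda:=(2K+1)\gamma^{-2}$ and
$$F_i(v):=\lambda^{-1}\Big(e^{\lambda[W(x_i+v,y_i)-W(x_i,y_i)]}-1\Big).$$
We have $F_i(0)=0$ and $F_i'(0)=u_i/f(x_i)$. For $|v|\le2\delta_0\gamma$, both $\lambda W$ and $\lambda(\partial_xW)^2$ are $O(\delta_0^2)$ at $(x_i+v,y_i)$. Hence $F_i''(v)\le(1+C\delta_0)/f(x_i)$ on that range.

Let $k$ be the winner and $v_i:=\omega-x_i$. Only the units with $|i-k|\le K$ move, and for them $|v_i|\le\bar\pi_i+\delta_0\gamma\le2\delta_0\gamma$. Apply Jensen's inequality over these $2K+1$ units, and use $\sigma^2\le\sigma$. The exponential in the statement is then at most
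$$1+\gamma^{-2}\sum_iF_i\big(\varepsilon\sigma(i-k)v_i\big)\le1+\frac\varepsilon{\gamma^2}\sum_i\frac{\sigma(i-k)}{f(x_i)}\Big(u_iv_i+(1+C\delta_0)\frac{\varepsilon v_i^2}2\Big).$$
For $\omega>1$ every term of the last sum is non-negative, since either $u_i=0$ or $v_i>0$. For $\omega<0$ every term vanishes. We may therefore integrate against the extended function $f$ over the whole line.

For given $(i,r,\pm)$, write
$$\rho:=\rho^\pm_{i,r}(x),\qquad\pi:=\rho^\pm_{i,r}(y),\qquad w:=\rho+\pi,\qquad q:=\rho-\pi .$$
Since $|i-k|\le r$ exactly when $\tilde x_{i-r}<\omega\le\tilde x_{i+r+1}$, the expectation is at most
$$1+\frac\varepsilon{\gamma^2}\sum_{i,r,\pm}\beta_r\Big[u_iJ^\pm(x_i,\rho)+(1+C\delta_0)\frac{\varepsilon\rho^3}6\Big],\tag{2}$$
where
$$J^\pm(x,\rho):=\pm\int_0^\rho v\,\frac{f(x\pm v)}{f(x)}\,dv .$$
The function $J^\pm\mp\rho^2/2$ has $\rho$-derivative $O(\rho^2)$ and $x$-derivative $O(\rho^3)$. Consequently
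$$J^\pm(x_i,\rho)\le J^\pm(y_i,\pi)\pm\frac{wq}2+C|q|w^2+Cu_i\pi^3 .\tag{3}$$
The first term on the right sums to $\sum_{r,\pm}\beta_rJ^\pm(y_i,\pi)=b_i(y)/f(y_i)$.

For the second term, fix $r$ and take the rates $Q$ of Proposition 1(ii) with $z=(x+y)/2$. Note that
$$\frac w2=\rho^\pm_{i,r}(z),\qquad \pm q=\frac{u_{i\pm r}+u_{i\pm(r+1)}}2-u_i .$$
It follows that
$$\sum_{i,\pm}\pm u_i\frac{wq}2=\sum_{i,j}Q_{ij}u_i(u_j-u_i)=-\frac12\sum_{i,j}Q_{ij}(u_j-u_i)^2\le-\sum_{i,\pm}\frac{wq^2}4 .\tag{4}$$
The second equality holds because $\sum_{i,j}Q_{ij}(u_j^2-u_i^2)=0$, by Proposition 1(ii). The inequality is the convexity of the square.

The negative term in (4) absorbs the errors. Indeed $\rho^3/(wq^2)\to1$ as $\pi/\rho\to0$, so by homogeneity $\rho^3\le\frac{21}{20}wq^2+C\pi^3$. For small $\delta_0$ and every $\varepsilon<1$, this gives
$$(1+C\delta_0)\frac{\varepsilon\rho^3}6\le\frac{wq^2}5+C\varepsilon\pi^3 .$$
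It also gives $w^3\le C(wq^2+\pi^3)$. By Young's inequality and $u_i\le\delta_0$, for small $\delta_0$,
$$Cu_i|q|w^2\le\frac{wq^2}{80}+C'u_i^2w^3\le\frac{wq^2}{40}+C''u_i^2\pi^3 .$$
Insert (3), (4) and these two bounds in (2). A term $-wq^2/40\le-|q|^3/40$ remains for each $(i,r,\pm)$. We keep only the terms with $r=K$ and the sign $+$, whose weight is $\beta_K=\sigma(K)>0$. ∎

### 4.3 Proof of Proposition 2

Here $C$ may also depend on $\Lambda$. We may assume that $\delta\le\delta_0/2$. Set
$$U^t:=\gamma^{-2}\sum_{i\le m-K-1}W_+(Z^t_i,y^t_i).$$
This sum has finitely many non-zero terms. For $Z=X^+$, the reason is that far to the left $Z_i^t=a$, while $b_i(y^t)=0$, so that $y_i^t\ge a$ by (H3) and (H4). Also $U^0=0$.

Let $\zeta$ be the first time at which $Z_m^t>\ell$, or $Z_i^t>y_i^t+\delta\gamma$ for some $i\le m$. Put $\zeta=t_1$ if there is no such time.

Let $t<\zeta$, and write $y=y^{t+1}$, $\varepsilon=\varepsilon_{t+1}$ and $\Delta_i=y_i^{t+1}-y_i^t$. Define
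$$x_i:=Z_i^t\vee y_i\quad(i\le m),\qquad x_i:=y_i\quad(i>m).$$
Since $Z^t_m\le\ell\le y_{m-K}$, we have $x_i=y_i$ for $i\ge m-K$. Thus $x$ is a string, and the pair $(x,y)$ satisfies the assumptions of Lemma 6 when $N$ is large.

The update of a unit $i\le m-K-1$ depends only on the components of index at most $m$. Proposition 1(i) therefore gives $Z^{t+1}_i\le(\Gamma x)_i$ for these $i$, and so
$$\gamma^2U^{t+1}\le\sum_iW((\Gamma x)_i,y_i).$$
On the other hand, the convexity of $W_+$ in its second variable gives
$$\sum_iW(x_i,y_i)\le\gamma^2U^t-\sum_i\frac{\Delta_iu_i}{f(y_i)}+C\sum_i|\Delta_i|u_i^2 .$$

We combine these two inequalities with Lemma 6. By (H3), the terms linear in $u_i$ have a non-positive sum. By (H2), we have $\bar\pi_i\le C\gamma/N$, and $\bar\pi_i=0$ for all but $CN$ indices. Hence
$$\log\mathbb E\big[e^{U^{t+1}-U^t}\,\big|\,\mathcal F_t\big]\le C\varepsilon N^{-3}\sum_iu_i^2+C\varepsilon^2\gamma N^{-2}.$$

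Now $u_i\le(Z^t_i-y^t_i)_++(\Delta_i)_-$. At a unit $i\le m-K-1$, (H3) allows $\Delta_i<0$ only if $\bar\pi_i\neq0$. So $\sum_iu_i^2\le C\gamma^2U^t+C\varepsilon^2\gamma^4N^{-5}$, and
$$\log\mathbb E\big[e^{U^{t+1}-U^t}\,\big|\,\mathcal F_t\big]\le C\varepsilon_{t+1}\gamma N^{-3}U^t+C\varepsilon_{t+1}^2\gamma N^{-2}=:A_t .$$
Thus $\exp(U^t-\sum_{s<t}A_s)$, stopped at $\zeta$, is a positive supermartingale started at $1$. With probability at least $1-e^{-\kappa N}$ it never exceeds $e^{\kappa N}$. In that case (H1) and Gronwall's lemma give
$$U^\zeta\le(1+C)\,e^{C\Lambda}\,\kappa N.\tag{5}$$

On the event in the statement, $Z_i^\zeta>y_i^\zeta+\delta\gamma$ for some $i\le m$, while $Z^\zeta_m\le\ell$. Since $Z^\zeta$ is non-decreasing, (H2) yields
$$Z_j^\zeta>y_j^\zeta+\delta\gamma/2\qquad\text{for } i\le j\le i+\delta N/(2\Lambda).$$
None of these $j$ can lie in $[m-K,m]$, so they all contribute to $U^\zeta$. Therefore $U^\zeta\ge\delta^3N/C$, which contradicts (5) once $\kappa$ is small enough. ∎

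### 4.4 The profile

Assume that $\sum_{s\le t}\varepsilon_s^2=o(T_t)$, and fix $\eta\in\,]0,1/2]$. For $0\le\tau\le8$, set
$$\psi^-(z,\tau):=p_-\Big(\frac{z+c_-\eta}{(\tau+\eta^3)^{1/3}}\Big),\qquad\psi^+(z,\tau):=p_+\Big(\frac z{(\tau+\eta^3)^{1/3}}\Big).$$
Consider $\psi^-$ on $z\ge-c_-\eta$ and $\psi^+$ on $z\le0$. On these domains they are $C^1$ and, by (1), they solve
$$\psi_\tau=\mathcal P\psi:=D\big(f(\psi)\psi_z\psi_{zz}+\alpha f'(\psi)\psi_z^3\big).$$
The derivative $\psi_{zz}$ is bounded and uniformly continuous on each side of the front, and $\psi_z$ vanishes at the front.

For every constant $g\ge0$ we have $\mathcal P(\psi+g)\le\mathcal P\psi+(M-1)g$, where $M$ depends on $\eta$ but not on $g$. Let $t_1$ be the last time with $T_t\le8N^3$, and define
$$\tau_t:=T_t/N^3,\qquad g(\tau):=\eta e^{M(\tau-8)},\qquad y^t_i:=\psi^\pm(i/N,\tau_t)+g(\tau_t).$$

We apply Proposition 2 with $\gamma=1$ and $\delta=\eta$. For $X^-$ we take $m=\lceil3c_-N\rceil+K$ and $\ell=a$. For $X^+$ we take $m=0$ and $\ell=1$. In both cases $Z^t_m\le\ell$ at all times. Conditions (H1), (H2) and (H4) hold for a suitable $\Lambda$ and large $N$.

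It remains to check (H3). Taylor's formula gives
$$b_i(y)=\sum_r\beta_r\Big[f(y_i)\frac{(\rho^+_{i,r})^2-(\rho^-_{i,r})^2}2+f'(y_i)\frac{(\rho^+_{i,r})^3+(\rho^-_{i,r})^3}3\Big]+O(N^{-4}),$$
where
$$\rho^\pm_{i,r}=\frac{(2r+1)\psi_z}{2N}+O(N^{-2}),\qquad\rho^+_{i,r}-\rho^-_{i,r}=\frac{(r^2+(r+1)^2)\psi_{zz}}{2N^2}+o(N^{-2}).$$
The last expansion may fail within $K+1$ sites of the front. There, however, $\psi_z=O(1/N)$ and $b_i(y)=O(N^{-4})$. We now use the identities
$$(2r+1)(r^2+(r+1)^2)=\sum_{|k|\le r}(6k^2+1),\qquad(2r+1)^3=\sum_{|k|\le r}(12k^2+1).$$
They give, uniformly in $t$ and in the units $i\le m-K-1$,
$$N^3b_i(y^{t+1})=\mathcal P(\psi+g)+o(1)\le\psi_\tau+(M-1)g+o(1).$$
On the other hand,
$$N^3\,\frac{y_i^{t+1}-y_i^t}{\varepsilon_{t+1}}=\psi_\tau+Mg+o(1).$$
Since $g\ge\eta e^{-8M}$, (H3) holds for large $N$.

We conclude that for large $N$, with probability at least $1-e^{-\kappa N}$,
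$$X_i^{\pm,t}\le\psi^\pm(i/N,\tau_t)+2\eta\qquad\text{for all units }i\text{ and all }t\le t_1 .\tag{6}$$
For $X^-$ and $i>m$ this is trivial, as $\psi^-=a$ there. Note that the learning rates entered only through the condition $\sum_{t\le t_1}\varepsilon_t^2\le\kappa N^3$.

By the Borel–Cantelli lemma, (6) holds *a.s.* for all large $N$. Given $t$, take $N=\lfloor T_t^{1/3}\rfloor$, so that $\tau_t\in[1,8]$. As $\eta\to0$, $\psi^\pm(z,\tau)\to p_\pm(z/\tau^{1/3})$ uniformly in $z$ and in $\tau\in[1,8]$. Hence
$$\limsup_{t\to\infty}\,\sup_i\big(X_i^{\pm,t}-p_\pm(i/T_t^{1/3})\big)\le0\qquad a.s.$$
Reflection turns the upper bound for each half-string into the lower bound for the other. This proves the convergence in Theorem 3(ii). Since $p_-<a$ on $[0,c_-[$, it also proves that $L_t\ge(c_--o(1))T_t^{1/3}$.

### 4.5 The front

Uniform convergence does not exclude that many more units have moved by tiny amounts. To rule this out we work with $Z=X^+$ and arbitrary learning rates.

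**Lemma 7** *Let $N$ be larger than a constant depending only on $f$ and $\sigma$, and let $T_{t_1}\le N^3$. Write $S_i:=\max_{t\le t_1}(Z_i^t-a)$. Let $m_0\le0$ and $\gamma_0\in\,]0,1]$. There is a deterministic index $m^*\le m_0$, with*
$$m_0-m^*\le C\big(\gamma_0^{1/3}N+N^{1/2}\log N\big),$$
*such that, outside an event of probability at most $CN^{-3}$,*
$$S_{m_0}\le\gamma_0\quad\Longrightarrow\quad S_{m^*-k(K+1)}\le N^{-9(4/3)^k}\ \text{ for all }k\ge0 .$$

*Proof.* We first halve the height repeatedly. With a constant $B$ to be chosen, put
$$\gamma_j:=2^{-j}\gamma_0,\qquad N_j:=\big\lceil\max(B\gamma_j^{1/3}N,\,N^{1/2})\big\rceil,\qquad m_{j+1}:=m_j-2N_j .$$
Let $\chi(z):=\min(z_+,2)^2$, and consider the barrier
$$y_i^t:=a+\gamma_j\,\chi\Big(\frac{i-m_{j+1}}{N_j}\Big)+C_1\frac{\gamma_j^2\,T_t}{N_j^3}.$$
For $i\le m_j-K-1$ we have $\rho^\pm_{i,r}=O(\gamma_j/N_j)$ and $\rho^+_{i,r}-\rho^-_{i,r}=O(\gamma_j/N_j^2)$. So we can choose $C_1=C_1(f,\sigma)\ge4$ such that $|b_i(y^t)|\le C_1\gamma_j^2/N_j^3$.

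Take $\Lambda=C_1$, $\delta=1/4$ and the corresponding $\kappa$, and set $B^3:=\max(4C_1,1/\kappa)$. Since $\sum_{t\le t_1}\varepsilon_t^2\le T_{t_1}\le N_j^3/(B^3\gamma_j)$, Proposition 2 applies with the parameters $(N_j,\gamma_j,m_j)$ and $\ell=a+\gamma_j$. Moreover $y^t_{m_{j+1}}\le a+\gamma_j/4$. Thus
$$\mathbb P\big(S_{m_j}\le\gamma_j,\ S_{m_{j+1}}>\gamma_{j+1}\big)\le e^{-\kappa\sqrt N}.$$
Stop at $J=\lceil9\log_2N\rceil$ and put $m^*:=m_J$. Then $\gamma_J\le N^{-9}$, and $m_0-m^*=2\sum_{j<J}N_j$ satisfies the stated bound.

From this height on, a direct estimate suffices. The unit $m-K-1$ can move up at time $s$ only if $a<\omega^s\le Z_m^{s-1}$. Hence, if $S_m\le\gamma$, then for $t\le t_1$,
$$Z^t_{m-K-1}-a\le\gamma\sum_{s\le t}\varepsilon_s\mathbf 1_{\{a<\omega^s\le a+\gamma\}} .\tag{7}$$
At $t=t_1$ the right-hand side has mean at most $C\gamma^2N^3$. For $\gamma\le N^{-9}$, Markov's inequality gives
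$$\mathbb P\big(S_m\le\gamma,\ S_{m-K-1}>\gamma^{4/3}\big)\le C\gamma^{2/3}N^3\le C\gamma^{1/3}.$$
Summing over $\gamma=N^{-9(4/3)^k}$, $k\ge0$, completes the proof. ∎

We now prove the upper bounds of Theorem 3. For each $N$, let $t_1$ be the last time with $T_t\le N^3$. There are two choices of $(m_0,\gamma_0)$.

– For part (i), take $m_0=0$ and $\gamma_0=1$. Then $S_{m_0}\le\gamma_0$ always holds.

– For part (ii), take $m_0=-\lceil c_+(1+\eta)N\rceil$ and $\gamma_0=2\eta$. Then $S_{m_0}\le\gamma_0$ follows from (6), because $\psi^+(m_0/N,\tau)=a$ for $\tau\le1$.

In both cases the Borel–Cantelli lemma shows that the bounds of Lemma 7 hold *a.s.* for all large $N$. It also shows that *a.s.*, for large $t$, none of $\omega^1,\dots,\omega^t$ lies in $]a,a+t^{-2}]$.

Given a large $t$, take $N=\lceil T_t^{1/3}\rceil$, and let $k$ be the least integer with $2^{-9(4/3)^k}\le t^{-2}$. Then $k\le C\log\log t$. By (7), the unit $m^*-(k+1)(K+1)$ is still at $a$ at time $t$. Therefore
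$$R_t\le|m^*|+C\log\log t .$$
In case (i), $|m^*|\le CN$. In case (ii), $|m^*|\le(c_+(1+\eta)+C\eta^{1/3}+o(1))N$, and we let $\eta\to0$. Reflection gives the bounds for $L_t$.

### 4.6 The remaining lower bounds

*Theorem 3(i).* Let $\delta:=\min(a,\delta_0)$, let $y$ be the constant string $a-\delta$, and put $W_a:=W(a,a-\delta)$. Define
$$V^t:=\sum_{i\ge1}\big[W_+(X_i^{-,t},a-\delta)-W_a\big]\ \ge\ -W_aL_t .$$
With $x:=X^{-,t}\vee y$, Proposition 1(i) gives
$$V^{t+1}-V^t\le\sum_{i\in\mathbb Z}\big[W((\Gamma x)_i,y_i)-W(x_i,y_i)\big].$$
The gaps $x_{i+1}-x_i$, $0\le i\le L_t$, sum to $\delta$, so their cubes sum to at least $\delta^3/(L_t+1)^2$. Also $\rho^+_{i,K}(x)\ge(x_{i+1}-x_i)/2$. Lemma 6 with $\gamma=1$ then shows that
$$\exp\Big(V^t+c_1\sum_{s\le t}\frac{\varepsilon_s}{(L_{s-1}+1)^2}\Big),\qquad c_1:=c_0\delta^3/8,$$
is a positive supermartingale. It is therefore *a.s.* bounded. Since $L$ is non-decreasing,
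$$\frac{c_1T_t}{(L_t+1)^2}\le W_aL_t+O(1).$$
It follows that $\liminf L_t^3/T_t\ge c_1/W_a$.

*Theorem 3(iii).* Let $d_i^t:=a-X_i^{-,t}$. We always have $d_i^{t+1}\ge(1-\varepsilon_{t+1})d_i^t$, and for the given rates $\prod_{s\le t}(1-\varepsilon_s)=t^{-o(1)}$.

Let $n_k:=2^{5^k}$. By the Borel–Cantelli lemma, *a.s.* for all large $k$ there is a time $s\in\,]n_k,n_{k+1}]$ with
$$n_k^{-4}/4<a-\omega^s<n_k^{-4}/2 .$$
Suppose that $k$ is large and that $d_i^{n_k}\ge n_k^{-3}$. Then $d_i^{s-1}\ge n_k^{-4}$. So $X^{-,s-1}$ lies below the string equal to $a-n_k^{-4}$ up to index $i$ and to $a$ afterwards. For that string, the unit $i+1$ wins $\omega^s$. Proposition 1(i) gives $d_{i+1}^s\ge\varepsilon_sn_k^{-4}/4$, whence
$$d_{i+1}^{\,n_{k+1}}\ge n_{k+1}^{-9/5-o(1)}\ge n_{k+1}^{-3}.$$
The induction starts with $i=1$, because $d_1^t\ge t^{-o(1)}$ *a.s.* Thus $L_{n_k}\ge k-O(1)$, which completes the proof of Theorem 3. ∎

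### 4.7 Finite strings

*Proof of Theorem 4.* (i) We show by induction that, as long as $L_t+R_t<n$,
$$X_i^t=X_i^{-,t}\quad(1\le i\le n-R_t),\qquad X_i^t=X^{+,t}_{i-n}\quad(L_t<i\le n).$$
Suppose that $\omega^{t+1}<a$; the other case is symmetric. Then $X^+$ does not move, and $X$ and $X^-$ have the same winner $k\le L_t+1$. Hence $L_{t+1}=\max(L_t,k+K)$. The units of $X$ that have still not moved are those with $L_{t+1}<i\le n-R_t$. If there is at least one, both identities persist.

(ii) We have $n\le L_{\theta_n}+R_{\theta_n}\le n+K$ and $\theta_n\to\infty$. It suffices to apply Theorem 3.

(iii) Before $\theta_{n-1}$, at least two units sit at $a$. At time $\theta_{n-1}$, at least one member of each pair $(i,i+1)$ has moved. Suppose that $\sigma$ is strictly decreasing on $\{0,\dots,K\}$. At the first move of a member of the pair, the coefficients $\sigma(i-k)$ and $\sigma(i+1-k)$ differ, so the two units separate. They stay separated by Proposition 1(i). All the weights remain in $]0,1[$.

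(iv) Number the pack $1,\dots,n$. At time $0$ the string lies between $(X_i^{-,0})_i$ and $(X^{+,0}_{i-n})_i$. By Proposition 1(i) it lies between $(X_i^{-,t})_i$ and $(X^{+,t}_{i-n})_i$ at time $t$. Both bounds equal $a$ for $L_t<i\le n-R_t$. ∎

*Proof of Corollary 5.* Run the algorithm with a constant rate $\varepsilon$, and let $N=\lceil T^{1/3}\rceil$. Apply (6) and Lemma 7 as in case (ii) of §4.5, with a barrier parameter so small that $|m^*|\le(c_++\eta)T^{1/3}$ for large $T$. Do the same for the reflected string. These estimates hold for all small $\varepsilon$, above a threshold $T^*$ that does not depend on $\varepsilon$ or $n$.

By the comparison used for Theorem 4(iv), $X^{\lfloor T/\varepsilon\rfloor}$ satisfies all the claimed inequalities with probability at least $1/2$, provided $T^*$ is large enough.

Now fix $n$ and $T$, and let $\varepsilon\to0$. The field $h$ is Lipschitz on $\overline{F_n^+}$, and the martingale part of the algorithm has variance $O(\varepsilon)$. By Gronwall's lemma, $X^{\lfloor T/\varepsilon\rfloor}\to x(T)$ in probability. The limit is deterministic, so it satisfies the same inequalities. ∎

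## 5 Conclusion.

For a finite range $\sigma$ and a positive $C^2$ density, the mean flow separates stuck components at once, yet for the usual learning rates a pack of $n$ units survives until the cumulated rate is of order $n^3$. When the rate tends to $0$, the sharp constant is given by the free boundary problem (1).

Two questions are left open. For a constant rate we obtain the order $t^{1/3}$, but not the existence of a limit for $L_t/t^{1/3}$. When $\sigma$ has plateaus, as with two neighbors, units can leave the pack in small groups that separate later. In that case Theorem 4 gives the exact lifetime of the pack, but only a lower bound for the entering time in $F_n^+$.
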